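\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[breakable]{tcolorbox}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,allcolors=blue!50!black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}{Algorithm}

\setlist[enumerate]{label={\rm(\roman*)}}
\allowdisplaybreaks
\newcommand{\argmin}{\operatorname*{argmin}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\prox}{\operatorname{Prox}}
\newcommand{\spr}{\operatorname{spr}}
\newcommand{\tr}{\operatorname{tr}}
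\newcommand{\Arg}{\operatorname{Arg}}
\newcommand{\arccosh}{\operatorname{arccosh}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{\bfseries Fixed-parameter splitting for sums of nonconvex functions: a dichotomy and a common counterexample}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the minimization of a sum of functions, each with a given lower and upper curvature bound, by splitting algorithms with fixed parameters. Such an algorithm combines proximal and subgradient evaluations linearly with constant scalar coefficients, and it may use any finite memory and any number of evaluations per iteration. Convergence means that, from every starting point, the iterates are bounded and asymptotically regular and the evaluation points cluster together at stationary points. We prove that some algorithm of this kind converges on all coercive problems that have the given bounds and a stationary point if and only if the lower bounds have a nonnegative sum or at most one upper bound is infinite. In particular, no such algorithm converges on all sums of two convex functions and a nonconvex function with a given Lipschitz constant of its gradient. We then give one semialgebraic problem in $\R^4$, with a strongly convex objective, on which tuning the parameters does not help either. Every fixed-parameter algorithm that converges on the corresponding one-dimensional problems, and that evaluates the first term once per iteration or several times with consistent multipliers, generates from some starting point a sequence at constant positive distance from the solution.
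\end{abstract}

{\small
\noindent{\bf Mathematics Subject Classification (MSC 2020):} 90C26, 49M27, 65K05, 47H11.
}

\section{Introduction}

This paper concerns the problem
\begin{align}\label{eq:prob}
\min_{x\in \mathcal{H}} F(x) :=f_1(x) +\dots +f_m(x),
\end{align}
where $\mathcal{H} =\R^d$, $m\geq 2$, and the functions $f_i\colon \mathcal{H}\to (-\infty, +\infty]$ are proper, lower semicontinuous, and accessed separately through proximity operators or subgradients. Convergence theorems for splitting algorithms usually describe $f_i$ by a lower curvature bound $\alpha_i\geq -\infty$ and an upper curvature bound $\kappa_i\leq +\infty$, and they choose the parameters from these bounds. Thus $(\alpha_i, \kappa_i) =(0, +\infty)$ describes a convex function, $(-\infty, 0)$ a concave one, $(-L, L)$ one with $L$-Lipschitz continuous gradient, and $(-\infty, +\infty)$ an arbitrary one.

Two mechanisms are known to give convergence with constant parameters. In the first, the weak convexity of some terms is compensated by the strong convexity of others, as in the adaptive splittings of Dao and Phan \cite{DP19,DP21}. In the second, all terms but one have a finite upper curvature bound. This is the setting of the nonconvex analyses of the \emph{Douglas--Rachford splitting} in \cite{LP16,TP20} and of the \emph{Davis--Yin splitting} \cite{DY17} in \cite{BZ21}. The \emph{doubly relaxed forward-Douglas--Rachford splitting} (DRFDR) of Dao, Pham, and Tung \cite{DPT24} and the four-operator splitting of \cite{ALT24} accept a second nonsmooth term. That term is concave, or weakly concave, so they also belong to the second mechanism.

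Many applications, such as overlapping group penalties or two constraint sets combined with a nonconvex loss, fit neither mechanism. The available results then restrict either the stepsize or the geometry. The stepsize in \cite{YMS21} decreases with the total number of iterations, and the stepsizes in \cite{AS26} tend to zero. Constant parameters are possible for a smoothed alternating direction method of multipliers (ADMM) with polyhedral constraints \cite{ZL20}, and for ADMM under a subtransversality condition \cite{LYCM26}. Examples in \cite{WYZ19,LYCM26} show that ADMM can fail when such assumptions are dropped. Examples for one method leave open whether another, with more memory, inertia, smoothing, or inner iterations, could succeed. The impossibility theorems for whole families of splittings in \cite{Ryu20,MT23,MBG22} concern monotone inclusions, and the obstruction they describe disappears when enough memory is allowed.

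In this work, we show that the two mechanisms are the only ones. We consider all algorithms that combine proximal and subgradient evaluations linearly, with constant scalar coefficients and finite memory (Algorithm~\ref{algo}). We ask for the kind of subsequential convergence proved in \cite{DPT24}, on coercive problems having a stationary point (Definition~\ref{d:solve}). For $\alpha_i <\kappa_i$, Theorem~\ref{t:dichotomy} states that such an algorithm exists for the given bounds if and only if
\begin{align}\label{eq:condition}
\alpha_1 +\dots +\alpha_m\geq 0 \qquad\text{or}\qquad \kappa_i =+\infty \text{ for at most one } i.
\end{align}
When \eqref{eq:condition} fails, an algorithm that converges in dimension one diverges on a strongly convex quadratic problem in dimension two. That problem depends on the algorithm, so one might still hope to succeed by tuning the parameters to the problem at hand. Theorem~\ref{t:common} gives a single problem on which this is impossible for algorithms that converge in dimension one and whose evaluations of $f_1$ return consistent multipliers. The latter condition is automatic if $f_1$ is evaluated once per iteration. To our knowledge, these are the first results of this kind that allow arbitrary memory. They do not apply to vanishing or adaptively chosen parameters.

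The next two examples illustrate the two theorems.

\begin{example}[Three functions with a difference-of-convex term]
\label{ex:DC}
The objective in \cite{DPT24} is $f +g +\bar h -\underline{h}$, where $f$ and $\bar h$ have Lipschitz continuous gradients, $g$ is arbitrary, and $\underline{h}$ is convex. Only $g$ lacks an upper curvature bound, so \eqref{eq:condition} holds. The DRFDR never evaluates $\nabla f$, and it is natural to ask whether $f$ could be any convex function. By Theorem~\ref{t:dichotomy}, no fixed-parameter splitting converges on that larger class. This remains true if $g$ is convex, $\underline{h}\equiv 0$, and the Lipschitz constant $L >0$ of $\nabla \bar h$ is as small as we like.
\end{example}

\begin{example}[A strongly convex problem]
\label{ex:common}
Write the points of $\R^4 =\CC^2$ as $x =(y, w)$ and consider
\begin{align}\label{eq:E}
\min_{(y, w)\in \CC^2}\ \underbrace{|w -y^2| +|y|^2}_{p_0(y, w)} +\underbrace{\iota_{\{0\}}(w)}_{q_0(y, w)} -\frac{3}{2}\big(|y|^2 +|w|^2\big). \tag{E}
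\end{align}
The function $p_0$ is finite and convex, since it is the maximum over $|\mu|\leq 1$ of the convex functions $\Re(\bar\mu(w -y^2)) +|y|^2$. The same representation gives
\begin{align}\label{eq:subgrad}
(2y -2\mu\bar y,\ \mu)\in \partial p_0(y, w) \quad\text{whenever}\quad \mu\in \partial|\cdot|(w -y^2).
\end{align}
The function $q_0$ is the indicator of a plane, on which the objective equals $\frac12|y|^2$. Hence the objective is strongly convex, the origin is the only stationary point, the data are semialgebraic, and the usual constraint qualification holds. However, for each multiplier $\mu$, the Hessian of the Lagrangian in $y$ has the negative eigenvalue $-1 -2|\mu|$. This phenomenon is known from degenerate nonlinear programming; see Anitescu \cite{Ani00}.
\end{example}

Section~\ref{sec:prelim} collects notation and two tools. Section~\ref{sec:dichotomy} defines the algorithms and proves the dichotomy. Section~\ref{sec:common} treats problem \eqref{eq:E}, and Section~\ref{sec:conclusion} concludes.

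\section{Preliminaries}
\label{sec:prelim}

We write $\iota_X$ for the indicator function of a set $X$, $\one$ for a vector of ones, $\mathbb{T}$ for the unit circle in $\CC$, $\Arg$ for the principal argument, and $\spr M$ for the spectral radius of a matrix $M$. Products, squares, and conjugates of vectors in $\CC^k$ are taken entrywise. For $\gamma >0$,
\begin{align*}
\prox_{\gamma f}(s) :=\argmin_{x\in \mathcal{H}} \Big(f(x) +\frac{1}{2\gamma}\|x -s\|^2\Big).
\end{align*}

Let $-\infty\leq \alpha <\kappa\leq +\infty$. The class $\mathcal{F}(\alpha, \kappa)$ consists of the proper lower semicontinuous functions $f$ such that $f -\frac{\alpha}{2}\|\cdot\|^2$ is convex if $\alpha >-\infty$, and $\frac{\kappa}{2}\|\cdot\|^2 -f$ is finite and convex if $\kappa <+\infty$. When $\kappa =+\infty$, $\partial f$ is the limiting subdifferential. When $\kappa <+\infty$, we follow the convention of difference-of-convex programming and set $\partial f(x) :=\kappa x -\partial(\frac{\kappa}{2}\|\cdot\|^2 -f)(x)$. In the latter case, $\partial f$ is nonempty valued and locally bounded, has a closed graph, and satisfies
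\begin{align}\label{eq:upper}
f(x')\leq f(x) +\langle u, x' -x\rangle +\frac{\kappa}{2}\|x' -x\|^2 \quad\text{for all } u\in \partial f(x).
\end{align}
A point $x$ is \emph{stationary} for \eqref{eq:prob} if $0\in \partial f_1(x) +\dots +\partial f_m(x)$. The problem is \emph{admissible} if $F$ is coercive and a stationary point exists. It is \emph{scalar} if $d =1$.

Our first tool consists of two classical facts. If a real polynomial $P$ of degree at most $n$ satisfies $|P|\leq 1$ on $[-c, c]$ with $0 <c <1$, then Chebyshev's inequality \cite{Riv90} gives
\begin{align}\label{eq:Cheb}
|P(1)|\leq \cosh\big(n\arccosh(1/c)\big).
\end{align}
If $M$ has eigenvalues $\lambda_i$, then $\sum_n \tr(M^n)t^n =\sum_i (1 -\lambda_i t)^{-1}$, and therefore
\begin{align}\label{eq:trace}
\spr M =\limsup_{n\to +\infty} |\tr M^n|^{1/n}.
\end{align}

Our second tool is a degree for maps with a circle symmetry. Let $\mathbb{S} :=\{y\in \CC^k: \|y\| =\sqrt{k}\}$ and let $\Omega$ be an oriented compact rectangle or cylinder. The circle acts on pairs in $\CC^k\times \CC^k$ by
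\begin{align}\label{eq:action}
e^{i\varphi}\cdot (y, \mu) :=(e^{i\varphi}y,\ e^{2i\varphi}\mu),
\end{align}
and it acts freely on $\mathbb{S}\times \CC^k$. A continuous equivariant map $\Phi\colon \Omega\times \mathbb{S}\times \CC^k\to \CC^k\times \CC^k$ is thus a section of a complex vector bundle of real rank $4k$ over the oriented $4k$-dimensional manifold $\Omega\times ((\mathbb{S}\times \CC^k)/\mathbb{T})$. Similarly, a continuous equivariant map $\Psi\colon \Omega\times \mathbb{S}\to \CC^k$ is a section of a bundle of real rank $2k$ over $\Omega\times \CC P^{k-1}$. We use the complex orientations on the quotients and the fibers.

If the zero set is compact and has no point over $\partial\Omega$, we write $\deg$ for the oriented intersection number with the zero section; see \cite[Chapter~5]{Hir76}. It vanishes when there are no zeros, depends only on the map near its zeros, and is additive. It is invariant under equivariant homotopies whose zeros stay in a compact set away from $\partial\Omega$.

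\begin{lemma}
\label{l:degree}
Let $o$ denote the variable in $\Omega$, let $L(o)$ be a complex $k\times k$ matrix depending continuously on $o$, and suppose that the degrees below are defined. Then the following hold:
\begin{enumerate}
\item\label{l:degree_red}
Suppose that, near its zeros, $\Phi =(\Phi_1, L(o)(\mu -U(o, y)))$, where $L(o)$ is invertible and $U$ is continuous with $U(o, e^{i\varphi}y) =e^{2i\varphi}U(o, y)$. Then $\deg\Phi$ is the degree of $(o, y)\mapsto \Phi_1(o, y, U(o, y))$ at the corresponding zeros.
\item\label{l:degree_lin}
If $\Psi(o, y) =L(o)y$, then $\deg\Psi$ is the winding number of $\det L$ along $\partial\Omega$.
\end{enumerate}
\end{lemma}
\begin{proof}
\ref{l:degree_red}: Moving the last argument of $\Phi_1$ linearly from $\mu$ to $U(o, y)$ does not change the zeros. After a small perturbation, the data are smooth and the zeros are transversal. The derivative at a zero is then block triangular, and its block $L(o)$ preserves orientation.

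\ref{l:degree_lin}: After a small perturbation, $L$ is smooth and $0$ is a regular value of $\det L$. At a zero of $\det L$, the kernel of $L$ is a line, which gives one zero of the section. The derivative there is block triangular. One block is a complex linear isomorphism from the tangent space of $\CC P^{k-1}$ onto $\ran L$. The other maps into $\CC^k/\ran L$ and is a nonzero complex multiple of the derivative of $\det L$. The two local signs therefore agree.
\end{proof}

\section{Splitting algorithms with fixed parameters}
\label{sec:dichotomy}

Following \cite{LRP16}, we describe an algorithm as a linear recursion in feedback with its oracles. Real matrices act on tuples of vectors by forming linear combinations.

\begin{tcolorbox}[left=2pt,right=2pt,top=2pt,bottom=2pt,colback=blue!8!white,colframe=blue!50!white,boxrule=0.2pt,breakable]
\begin{algorithm}[Fixed-parameter splitting]
\label{algo}
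~
\begin{enumerate}[label={$\triangleright$ \bf Step \arabic*.},leftmargin=*]
\item
Fix positive integers $N$ and $K$, indices $i_1, \dots, i_K\in \{1, \dots, m\}$, matrices $A\in \R^{N\times N}$, $B\in \R^{N\times K}$, $C\in \R^{K\times N}$, and a lower triangular $D\in \R^{K\times K}$ with diagonal entries $\gamma_j\geq 0$. Choose $z_0\in \mathcal{H}^N$ and set $n =0$.
\item
For $j =1, \dots, K$, put $s_n^j =(Cz_n)^j -\sum_{l<j} D_{jl}u_n^l$ and find
\begin{align*}
\begin{cases}
x_n^j\in \prox_{\gamma_j f_{i_j}}(s_n^j), \quad u_n^j =(s_n^j -x_n^j)/\gamma_j &\text{if } \gamma_j >0,\\
x_n^j =s_n^j, \quad u_n^j\in \partial f_{i_j}(x_n^j) &\text{if } \gamma_j =0.
\end{cases}
\end{align*}
\item
Set $z_{n+1} =Az_n -Bu_n$, increase $n$ by one, and return to Step~2.
\end{enumerate}
\end{algorithm}
\end{tcolorbox}

\begin{remark}[Scope of the model]
Since $x_n =Cz_n -Du_n$, each argument $s_n^j$ and each new state can be any fixed linear combination of the vectors already available. The DRFDR is an instance with $N =2$ and $K =4$. Other instances are the forward-backward, Douglas--Rachford, and Davis--Yin splittings, consensus ADMM, all frugal splittings in the sense of \cite{Ryu20,MT23,MBG22}, and their variants with constant relaxation, inertia, or exponential smoothing. Inner loops of fixed length and periodic parameter schedules are included by regarding a whole cycle as one iteration.
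\end{remark}

\begin{definition}
\label{d:solve}
Algorithm~\ref{algo} \emph{solves} problem \eqref{eq:prob} if, for every $z_0$ and all choices made in Step~2, the sets in that step are nonempty and
\begin{enumerate}[label={\rm(S\arabic*)}]
\item\label{S1} the sequence $(z_n, x_n, u_n)_{n\in \mathbb{N}}$ is bounded;
\item\label{S2} $z_{n+1} -z_n\to 0$;
\item\label{S3} every cluster point of $(x_n^1, \dots, x_n^K)_{n\in \mathbb{N}}$ has the form $(\bar x, \dots, \bar x)$ with $\bar x$ stationary.
\end{enumerate}
\end{definition}

These properties are what the subsequential convergence theorem of \cite{DPT24} provides for the DRFDR.

For the negative results, we fix $a_1, \dots, a_m\in \R$ with $\rho :=-(a_1 +\dots +a_m) >0$. Given proper lower semicontinuous convex functions $p$ and $q$, we denote by $\mathcal{P}(p, q)$ problem \eqref{eq:prob} with
\begin{align*}
f_1 =\frac{a_1}{2}\|\cdot\|^2 +p, \qquad f_2 =\frac{a_2}{2}\|\cdot\|^2 +q, \qquad f_i =\frac{a_i}{2}\|\cdot\|^2 \quad (i\geq 3).
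\end{align*}
Its objective is $p +q -\frac{\rho}{2}\|\cdot\|^2$, and $x$ is stationary if and only if $\rho x\in \partial p(x) +\partial q(x)$.

\begin{assumption}[Standing assumptions]
\label{a:standing}
We have $1 +\gamma_j a_{i_j} >0$ for all $j$, and Algorithm~\ref{algo} solves every admissible scalar problem $\mathcal{P}(p, q)$.
\end{assumption}

Let $J_1 :=\{j: i_j =1\}$, $J_2 :=\{j: i_j =2\}$, and $k :=|J_1|$. We begin by removing the fixed quadratic terms and the redundant part of the memory.

\begin{lemma}[Reduced form]
\label{l:reduced}
Suppose that Assumption~\ref{a:standing} holds. Then $k\geq 1$ and $\gamma_j >0$ for all $j\in J_1\cup J_2$. Put $v_n^j :=u_n^j -a_{i_j}x_n^j$. After replacing $z_n$ by a surjective linear image and changing $A, B, C, D$, independently of $p$, $q$, and $d$, the sequences generated on $\mathcal{P}(p, q)$ are exactly the solutions of
\begin{align}\label{eq:reduced}
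z_{n+1} =Az_n -Bv_n, \qquad x_n =Cz_n -Dv_n, \qquad
v_n^j\in \begin{cases}
\partial p(x_n^j) &\text{if } j\in J_1,\\
\partial q(x_n^j) &\text{if } j\in J_2,\\
\{0\} &\text{otherwise}.
\end{cases}
\end{align}
Here $D$ is lower triangular, $D_{jj} >0$ for $j\in J_1\cup J_2$, and no complex eigenvector of $A$ lies in $\ker C$.
\end{lemma}
\begin{proof}
If $J_1$ were empty, the same sequences would be generated for $\mathcal{P}(\iota_{\{0\}}, 0)$ and $\mathcal{P}(\iota_{\{1\}}, 0)$, contrary to \ref{S3}. On $\mathcal{P}(\iota_{\{0\}}, \iota_{\{0\}})$, an evaluation with $j\in J_1\cup J_2$ and $\gamma_j =0$ either is undefined or may return an arbitrary number. Both possibilities are excluded by Definition~\ref{d:solve}.

Since $1 +\gamma_j a_{i_j} >0$, the proximal subproblems are strongly convex. Step~2 is therefore equivalent to $x_n =Cz_n -Du_n$ together with the inclusions in \eqref{eq:reduced}. Let $\Lambda$ be the diagonal matrix with entries $a_{i_j}$. Substituting $u_n =\Lambda x_n +v_n$ gives $x_n =(I +D\Lambda)^{-1}(Cz_n -Dv_n)$, and hence a recursion of the form \eqref{eq:reduced}. The new matrix $D$ has diagonal entries $\gamma_j/(1 +\gamma_j a_{i_j})$. Finally, for the new matrices, we pass to the quotient of the state space by the $A$-invariant subspace $\bigcap_{n\geq 0}\ker(CA^n)$. This leaves the sequences $(x_n, v_n)$ unchanged and gives the last property.
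\end{proof}

Whenever Assumption~\ref{a:standing} is in force, $A, B, C, D$, and $N$ refer to \eqref{eq:reduced}. Properties \ref{S1}--\ref{S3} pass to this form.

Let $E$ be the diagonal matrix with entries $1$ on $J_1$ and $0$ elsewhere. For the scalar problem with $p(x) =\frac{s}{2}x^2 +bx$, $s\geq 0$, and $q =0$, recursion \eqref{eq:reduced} becomes $z_{n+1} =M(s)z_n -b\,\beta(s)$, where
\begin{align*}
M(s) :=A -sB(I +sED)^{-1}EC \quad\text{and}\quad \beta(s) :=B(I +sED)^{-1}E\one.
\end{align*}
In particular, $M(0) =A$ describes the algorithm on the concave objective $-\frac{\rho}{2}x^2$.

\begin{lemma}[Escape from a maximum]
\label{l:escape}
Suppose that Assumption~\ref{a:standing} holds. Then the following hold:
\begin{enumerate}
\item\label{l:escape_stable}
$\spr M(s) <1$ for all $s >\rho$.
\item\label{l:escape_circle}
If $s\geq 0$ and $M(s)$ has an eigenvalue $\zeta\in \mathbb{T}$, then $s =\rho$ and $\zeta =1$.
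\item\label{l:escape_simple}
The kernel of $I -M(\rho)$ is spanned by a state $\bar z$ whose evaluation points are $x =\one$, and $s\mapsto \det(I -M(s))$ has a simple zero at $\rho$.
\item\label{l:escape_unstable}
The matrix $A$ has a real eigenvalue greater than $1$.
\end{enumerate}
\end{lemma}
\begin{proof}
We first note that every \emph{bounded} sequence generated for $p(x) =\frac{s}{2}x^2 +bx$ and $q =0$ satisfies \ref{S2} and \ref{S3}, even if the problem is not admissible. Indeed, take $R >\sup_{n,j}|x_n^j|$ and add $\max\{|x| -R, 0\}^3$ to $p$. The new problem is smooth and coercive, hence admissible. It has the same stationary points in $[-R, R]$, and the sequence still satisfies \eqref{eq:reduced}.

Let $M(s)z =\zeta z$ with $z\neq 0$, and let $x\in \CC^K$ be the vector of evaluation points associated with $z$. Then $x\neq 0$, since otherwise $v =0$, $Az =\zeta z$, and $Cz =0$. The real and imaginary parts of $(\zeta^n z, \zeta^n x)$ are generated sequences with $b =0$.

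\ref{l:escape_stable}: For $s >\rho$, the problem is admissible and $0$ is its only stationary point. Thus $\zeta^n x\to 0$ and $|\zeta| <1$.

\ref{l:escape_circle}: If $|\zeta| =1$, these sequences are bounded. Then \ref{S2} gives $\zeta =1$, and \ref{S3} gives $x\in \CC\one$ and $(s -\rho)x =0$. Hence $s =\rho$. Since $z\mapsto x$ is injective on the eigenspace, we also obtain $\dim\ker(I -M(\rho))\leq 1$.

\ref{l:escape_simple}: For $s =\rho$ and $b =1$, the objective is $F(x) =x$. It has no stationary point, so the iteration has no fixed point. This means that
\begin{align}\label{eq:notran}
\beta(\rho)\notin \ran(I -M(\rho)).
\end{align}
Thus $I -M(\rho)$ is singular and $\bar z$ exists. The function $\frac{s}{2}x^2 +(\rho -s)x$ has derivative $\rho$ at $x =1$ for every $s$. Hence $\bar z$ is also a fixed point when $b =\rho -s$, that is,
\begin{align*}
(I -M(s))\bar z =(s -\rho)\beta(s).
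\end{align*}
In a basis beginning with $\bar z$, the first column of $I -M(s)$ is $(s -\rho)\beta(s)$. At $s =\rho$, the other columns form a basis of $\ran(I -M(\rho))$. By \eqref{eq:notran}, the zero of the determinant is simple.

\ref{l:escape_unstable}: The function $\det(I -M(s))$ is positive for $s >\rho$ by \ref{l:escape_stable}, changes sign at $\rho$ by \ref{l:escape_simple}, and has no other zero in $[0, +\infty)$ by \ref{l:escape_circle}. So $\det(I -A) <0$, while $\det(\lambda I -A)\to +\infty$ as $\lambda\to +\infty$.
\end{proof}

The next theorem shows that this instability survives in a strongly convex problem built from two nearly parallel lines. Pairs of lines are standard test cases for splitting methods \cite{BBNPW14}, and polynomial arguments are standard in lower bounds for linear iterations; see, e.g., \cite{ASS16}.

\begin{theorem}[Divergence on strongly convex quadratics]
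\label{t:quadratic}
Suppose that Assumption~\ref{a:standing} holds. Let $\kappa >\rho$ satisfy
\begin{align}\label{eq:kappa}
2k\arccosh\frac{\kappa}{\kappa -\rho} <\ln\spr A,
\end{align}
as all sufficiently large $\kappa$ do. Then there are convex quadratic forms $p$ and $q$ on $\R^2$, with $\kappa$-Lipschitz continuous gradients, such that the objective of $\mathcal{P}(p, q)$ is strongly convex and $(x_n)_{n\in \mathbb{N}}$ is unbounded for every $z_0$ outside a proper linear subspace.
\end{theorem}
\begin{proof}
The right-hand side of \eqref{eq:kappa} is positive by Lemma~\ref{l:escape}\ref{l:escape_unstable}, and the left-hand side tends to $0$ as $\kappa\to +\infty$. For $\varphi\in \R$ and $(\xi_1, \xi_2)\in \R^2$, let
\begin{align*}
p(\xi_1, \xi_2) =\frac{\kappa}{2}(\xi_1\cos\varphi +\xi_2\sin\varphi)^2 \quad\text{and}\quad q(\xi_1, \xi_2) =\frac{\kappa}{2}\xi_1^2.
\end{align*}
The Hessian of the objective has eigenvalues $\kappa(1\pm \cos\varphi) -\rho$. It is positive definite when $|\cos\varphi| <c :=1 -\rho/\kappa$.

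Let $M_\varphi\in \R^{2N\times 2N}$ be the iteration matrix. For $j\in J_1$, the vector $v_n^j$ is obtained from the argument $(Cz_n)^j -\sum_{l<j}D_{jl}v_n^l$ by projecting onto $\R(\cos\varphi, \sin\varphi)$ and multiplying by $\kappa/(1 +\kappa D_{jj})$. No other operation depends on $\varphi$. The entries of $M_\varphi$ are therefore trigonometric polynomials of degree at most $2k$. The reflection $\xi_2\mapsto -\xi_2$ shows that $M_\varphi$ and $M_{-\varphi}$ are similar. Hence $\tr M_\varphi^n$ is a polynomial in $\cos\varphi$ of degree at most $2kn$.

Suppose that $\spr M_\varphi\leq 1$ whenever $|\cos\varphi| <c$. Then this polynomial is bounded by $2N$ on $[-c, c]$, and \eqref{eq:Cheb} gives
\begin{align*}
|\tr M_0^n|\leq 2N\cosh\big(2kn\arccosh(1/c)\big).
\end{align*}
By \eqref{eq:trace}, $\spr M_0\leq \exp(2k\arccosh(1/c))$. For $\varphi =0$, however, the two coordinates decouple and the second is governed by $A$. So $\spr A\leq \spr M_0$, which contradicts \eqref{eq:kappa}.

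Thus some $M_\varphi$ with $|\cos\varphi| <c$ has an eigenvalue of modulus greater than $1$. As in Lemma~\ref{l:escape}, the evaluation points of a corresponding eigenvector are not all zero. The initial states for which $(x_n)_{n\in \mathbb{N}}$ is bounded therefore form a proper subspace.
\end{proof}

We can now prove the first main result.

\begin{theorem}[Dichotomy]
\label{t:dichotomy}
Let $-\infty\leq \alpha_i <\kappa_i\leq +\infty$ for $i =1, \dots, m$, and consider the admissible problems \eqref{eq:prob} with $f_i\in \mathcal{F}(\alpha_i, \kappa_i)$ for all $i$. The following are equivalent:
\begin{enumerate}
\item\label{t:dich_all}
Some instance of Algorithm~\ref{algo} solves all these problems in every dimension.
\item\label{t:dich_two}
Some instance of Algorithm~\ref{algo} solves all these problems in dimensions one and two.
\item\label{t:dich_cond}
Either $\alpha_1 +\dots +\alpha_m\geq 0$, or $\kappa_i =+\infty$ for at most one $i$.
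\end{enumerate}
\end{theorem}
\begin{proof}
Clearly, \ref{t:dich_all} implies \ref{t:dich_two}.

\ref{t:dich_two} $\Rightarrow$ \ref{t:dich_cond}: Suppose that \ref{t:dich_cond} fails, say with $\kappa_1 =\kappa_2 =+\infty$. Choose $a_i\in (\alpha_i, \kappa_i)$ with $a_1 +\dots +a_m <0$. All problems $\mathcal{P}(p, q)$ then have the prescribed bounds.

We claim that $1 +\gamma_j a_{i_j} >0$ for all $j$. Otherwise, $1 +\gamma_j a' <0$ for some $j$ and some $a'\in (\alpha_{i_j}, a_{i_j})$. Take $f_{i_j} =\frac{a'}{2}(\cdot)^2$ and let the other terms be quadratic, with so large a curvature for an index in $\{1, 2\}\setminus \{i_j\}$ that $F$ is strongly convex. This problem is admissible, but $\prox_{\gamma_j f_{i_j}}$ is empty everywhere, contrary to \ref{t:dich_two}. So Assumption~\ref{a:standing} holds, and Theorem~\ref{t:quadratic} contradicts \ref{t:dich_two}.

\ref{t:dich_cond} $\Rightarrow$ \ref{t:dich_all}: This direction uses known algorithms; compare \cite{DP19,AN17,DPT24}.

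\emph{Case 1:} $\sum_i \alpha_i\geq 0$. Put $b_i :=\alpha_i -\frac1m\sum_l \alpha_l$ and $g_i :=f_i -\frac{b_i}{2}\|\cdot\|^2$. The functions $g_i$ are convex, and $\sum_i \partial g_i =\sum_i \partial f_i$ has a zero. Choose $\gamma >0$ with $\gamma b_i <1$ for all $i$. Then
\begin{align*}
\prox_{\gamma g_i}(s) =\prox_{\frac{\gamma}{1 -\gamma b_i}f_i}\Big(\frac{s}{1 -\gamma b_i}\Big).
\end{align*}
Hence the Douglas--Rachford splitting in the product space,
\begin{align*}
\hat z_n =\frac1m\sum_{l=1}^m z_n^l, \qquad x_n^i =\prox_{\gamma g_i}(2\hat z_n -z_n^i), \qquad z_{n+1}^i =z_n^i +x_n^i -\hat z_n,
\end{align*}
is an instance of Algorithm~\ref{algo}. In finite dimensions, the Douglas--Rachford iterates for two maximally monotone operators whose sum has a zero converge to a fixed point \cite[Theorem~26.11]{BC17}. At this fixed point $z$, we have $x^i =\hat z$ and $(\hat z -z^i)/\gamma\in \partial g_i(\hat z)$ for all $i$. These subgradients sum to zero, and \ref{S1}--\ref{S3} follow by continuity.

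\emph{Case 2:} $\kappa_i <+\infty$ for all $i\geq 2$, after relabeling. Put $\kappa :=\sum_{i\geq 2}\kappa_i$, choose $\gamma >0$ with $\gamma\kappa <1$, and iterate
\begin{align*}
u_n^i\in \partial f_i(z_n) \quad (i\geq 2), \qquad z_{n+1}\in \prox_{\gamma f_1}\Big(z_n -\gamma\sum_{i\geq 2}u_n^i\Big).
\end{align*}
The point $z_{n+1}$ minimizes
\begin{align*}
Q_n(x) :=f_1(x) +\sum_{i\geq 2}\big(f_i(z_n) +\langle u_n^i, x -z_n\rangle\big) +\frac{1}{2\gamma}\|x -z_n\|^2.
\end{align*}
By \eqref{eq:upper}, $Q_n\geq F +\frac{1 -\gamma\kappa}{2\gamma}\|\cdot -z_n\|^2$. So a minimizer exists, $F(z_1)$ is finite, and
\begin{align*}
F(z_{n+1}) +\frac{1 -\gamma\kappa}{2\gamma}\|z_{n+1} -z_n\|^2\leq Q_n(z_n) =F(z_n).
\end{align*}
Coercivity gives the boundedness of $(z_n)_{n\in \mathbb{N}}$ and \ref{S2}. The vectors $u_n^i$ with $i\geq 2$ are then bounded, and so are $u_n^1 =(z_n -z_{n+1})/\gamma -\sum_{i\geq 2}u_n^i\in \partial f_1(z_{n+1})$. If $z_n\to \bar x$ along a subsequence, then $Q_n(z_{n+1})\leq Q_n(\bar x)$ and lower semicontinuity give $f_1(z_{n+1})\to f_1(\bar x) <+\infty$ along it. Passing to the limit in the inclusions yields $0\in \sum_i \partial f_i(\bar x)$, which proves \ref{S3}.
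\end{proof}

\begin{remark}[Comments on the dichotomy]
\label{r:dichotomy}
~
\begin{enumerate}
\item
Every problem used to prove \ref{t:dich_two} $\Rightarrow$ \ref{t:dich_cond} is semialgebraic. Adding the Kurdyka--{\L}ojasiewicz property to the hypotheses therefore does not change the answer.
\item
Assumption~\ref{a:standing} can be satisfied. Take $m =3$ and $(a_1, a_2, a_3) =(0, 0, -\rho)$. In dimension one, write $z =x +\gamma v$ with $v\in \partial p(x)$. The Davis--Yin map is
\begin{align*}
Tz =\gamma v +\prox_{\gamma q}\big((1 +\gamma\rho)x -\gamma v\big).
\end{align*}
It is continuous and nondecreasing in $x$ and in $v$, hence in $z$. Moreover, $Tz\leq z$ when $v +q'_+(x)\geq \rho x$, where the right derivative $q'_+$ is $+\infty$ to the right of $\dom q$. For an admissible problem, this holds for some arbitrarily large $z$. Indeed, if $x\to +\infty$ as $z\to +\infty$, it follows from coercivity. Otherwise $v\to +\infty$, and $q'_+(x)$ is bounded below because $x$ is eventually not smaller than a given stationary point. By symmetry, $T$ maps arbitrarily large compact intervals into themselves. Its orbits are monotone, so they converge, for every $\gamma >0$.
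\end{enumerate}
\end{remark}

\section{A common counterexample}
\label{sec:common}

In Theorem~\ref{t:quadratic}, the problem is chosen after the algorithm. We now reverse this order. Multiplying all functions by a positive constant only rescales $B$ and $D$, so we take $\rho =3$ throughout this section. Problem \eqref{eq:E} is then $\mathcal{P}(p_0, q_0)$.

We look for sequences that rotate under the symmetry \eqref{eq:action} of this problem. Cycles on circles were used in \cite{GTD23} to study the heavy-ball method, with a function depending on the parameters. Here the function is fixed, and the radius and the frequency are the unknowns.

\subsection{An analytical example}

For the DRFDR, an elementary argument is available. With $f =p_0$, $g =q_0$, $\bar h =-\frac32\|\cdot\|^2$, and $\underline{h}\equiv 0$, this algorithm reads
\begin{align}\label{eq:DRFDR}
x_n =\prox_{\gamma p_0}(z_n), \qquad z_{n+1} =z_n +\eta\big(\prox_{\theta\gamma q_0}((\theta +1 +3\theta\gamma)x_n -\theta z_n) -x_n\big).
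\end{align}
It is the Davis--Yin splitting when $\theta =\eta =1$.

\begin{proposition}
\label{p:DRFDR}
For all $\gamma >0$, $\theta\in (0, 1]$, and $\eta\in (0, 2)$, there exist $z_0\in \CC^2$, $\zeta\in \mathbb{T}$, $r >0$, and $w\in \CC$ such that \eqref{eq:DRFDR} generates $x_n =(\sqrt{r}\,\zeta^n, w\zeta^{2n})$.
\end{proposition}
\begin{proof}
By \eqref{eq:subgrad}, the vector $v_n :=((2 -2\mu)\sqrt{r}\,\zeta^n, \mu\zeta^{2n})$ belongs to $\partial p_0(x_n)$ provided that
\begin{align}\label{eq:compl}
w -r =\tau\mu, \qquad |\mu|\leq 1, \qquad \tau\geq 0, \qquad \tau(1 -|\mu|) =0.
\end{align}
With $z_n =x_n +\gamma v_n$, the two coordinates of \eqref{eq:DRFDR} become
\begin{align*}
(\zeta -1)\big(1 +\gamma(2 -2\mu)\big) =\eta\theta\gamma(1 +2\mu) \quad\text{and}\quad (\zeta^2 -1)(w +\gamma\mu) =-\eta w.
\end{align*}
For $\zeta =e^{i\omega}$, their solution is $\mu =\mu(\omega)$ and $w =-h(\omega)\mu(\omega)$, where
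\begin{align*}
\mu(\omega) :=1 +\frac{1}{2\gamma} -\frac{\eta\theta(1 +3\gamma)}{2\gamma(\zeta -1 +\eta\theta)} \quad\text{and}\quad h(\omega) :=\frac{\gamma(\zeta^2 -1)}{\zeta^2 -1 +\eta}.
\end{align*}
We have $\mu(0) =-\frac12$ and $\mu(\pi) >1$. On $(0, \pi)$, we have $\Im\mu >0$ and, because $\eta <2$, also $\Re h >0$. Let $\omega_0\in (0, \pi)$ be the first point where $|\mu| =1$.

Follow the path formed by the pairs $(\omega, 0)$ with $0 <\omega\leq \omega_0$ and then by the pairs $(\omega_0, \tau)$ with $\tau\geq 0$. Along it, $\Arg(h(\omega) +\tau) +\Arg\mu(\omega)$ is continuous. It tends to $3\pi/2$ as $\omega\downarrow 0$ and to $\Arg\mu(\omega_0) <\pi$ as $\tau\to +\infty$. It therefore equals $\pi$ somewhere. At that point, $r :=-(h +\tau)\mu$ is positive and \eqref{eq:compl} holds.
\end{proof}

\subsection{General algorithms}

We return to Algorithm~\ref{algo}. The following condition is empty if $k =1$, and in particular for frugal splittings.

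\begin{assumption}[Consistent multipliers]
\label{a:dual}
On the scalar problem $\mathcal{P}(\iota_{\{0\}}, \iota_{\{0\}})$, every generated sequence satisfies $u_n^j -u_n^l\to 0$ for all $j, l\in J_1$.
\end{assumption}

We associate two linear systems with the scalar recursion \eqref{eq:reduced}. Both have an input $e_n\in \CC^k$, indexed by $J_1$, and the output $(x_n^j)_{j\in J_1}$. They are obtained by replacing the inclusions for $j\in J_1$ as follows:
\begin{align}
&v_n^j =4x_n^j +e_n^j \quad (j\in J_1), \qquad q =0; \label{eq:sysG}\\
&v_n^j =e_n^j \quad (j\in J_1), \qquad q =\iota_{\{0\}}. \label{eq:sysH}
\end{align}
Let $-G(\zeta)$ and $-H(\zeta)$ be their transfer matrices, which are rational with real coefficients. With zero input, both systems are the algorithm applied to an admissible problem whose only stationary point is $0$. Under Assumption~\ref{a:standing}, their outputs then tend to $0$. After factoring out the states that never affect the output, their state matrices have spectral radius less than $1$. Consequently, $G$ and $H$ have no poles in $\{|\zeta|\geq 1\}$. For such $\zeta$ and a suitable initial state, the input $\zeta^n e$ produces exactly the output $-\zeta^n G(\zeta)e$, respectively $-\zeta^n H(\zeta)e$.

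\begin{lemma}[Primal response]
\label{l:G}
Suppose that Assumption~\ref{a:standing} holds, and put $\Delta(s, \zeta) :=\det(I +(s -4)G(\zeta))$. Then the following hold:
\begin{enumerate}
\item\label{l:G_inv}
If $s\geq 0$, $\zeta\in \mathbb{T}$, and $\Delta(s, \zeta) =0$, then $(s, \zeta) =(3, 1)$.
\item\label{l:G_ker}
$\ker(I -G(1)) =\CC\one$, and there is $\psi\in \R^k$ with $\psi^\top G(1) =\psi^\top$ and $\psi^\top\one =1$.
\item\label{l:G_S}
Near $(3, 1)$ in $\CC^2$, the function $\Delta$ is the product of $s -S(\zeta)$ and a nonvanishing holomorphic function. Here $S$ is holomorphic, $S(1) =3$, and $\omega\Im S(e^{i\omega}) <0$ for all small real $\omega\neq 0$.
\end{enumerate}
\end{lemma}
\begin{proof}
The state matrix of \eqref{eq:sysG} is $M(4)$, and the feedback $e_n^j =(s -4)x_n^j$ turns it into $M(s)$. The Schur complement formula gives
\begin{align}\label{eq:Schur}
\Delta(s, \zeta) =\frac{\det(\zeta I -M(s))}{\det(\zeta I -M(4))}\prod_{j\in J_1}\frac{1 +sD_{jj}}{1 +4D_{jj}}.
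\end{align}
Thus \ref{l:G_inv} follows from Lemma~\ref{l:escape}\ref{l:escape_stable}\&\ref{l:escape_circle}. The fixed point $\bar z$ in Lemma~\ref{l:escape}\ref{l:escape_simple} has input $-\one$ and output $\one$, so $G(1)\one =\one$. By the same lemma and \eqref{eq:Schur}, $\Delta(\cdot, 1)$ has a simple zero at $3$. Hence $1$ is an algebraically simple eigenvalue of $G(1)$, which proves \ref{l:G_ker}.

The implicit function theorem gives the factorization in \ref{l:G_S}, with $S(\bar\zeta) =\overline{S(\zeta)}$. By \ref{l:G_inv}, $S$ is not constant. So $3 -S(\zeta) =c_0(\zeta -1)^\nu(1 +o(1))$ with $c_0\in \R\setminus \{0\}$ and an integer $\nu\geq 1$. By Lemma~\ref{l:escape}\ref{l:escape_stable} and \eqref{eq:Schur}, we have $3 -S(\zeta)\notin (-\infty, 0]$ for all $\zeta\neq 1$ near $1$ with $|\zeta|\geq 1$. Taking real $\zeta >1$ shows that $c_0 >0$. By continuity on this connected set,
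\begin{align*}
\Arg(3 -S(\zeta)) =\nu\Arg(\zeta -1) +o(1).
\end{align*}
For $\zeta =e^{i\omega}$ with small $\omega >0$, this argument is positive and less than $\pi$. Thus $\Im S(e^{i\omega}) <0$. The case $\omega <0$ follows by conjugation.
\end{proof}

\begin{lemma}[Dual response]
\label{l:H}
Suppose that Assumptions~\ref{a:standing} and~\ref{a:dual} hold. Then the following hold:
\begin{enumerate}
\item\label{l:H_fix}
Let $e\in \R^k$ and $w =-H(1)e$. If a convex function $p\colon \R\to \R$ satisfies $e_j\in \partial p(w_j)$ for all $j$, then $w =0$.
\item\label{l:H_pole}
$H(\zeta)$ is invertible for $|\zeta|\geq 1$, $\zeta\neq 1$. There is $\ell\in \R^k$ such that
\begin{align}\label{eq:pole}
H(\zeta)^{-1} =\frac{\one\ell^\top}{\zeta -1} +O(1) \quad\text{as } \zeta\to 1.
\end{align}
Moreover, $\ker H(1) =\CC\one$, $\ell^\top H(1) =0$, and $\ell^\top H'(1)\one =1$.
\item\label{l:H_pos}
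$c :=\ell^\top\one >0$.
\end{enumerate}
\end{lemma}
\begin{proof}
\ref{l:H_fix}: The constant input $e$ gives a sequence generated on $\mathcal{P}(p, \iota_{\{0\}})$ with $x_n^j =w_j$ for all $j\in J_1$. The only stationary point is $0$, so $w =0$. In particular, taking $p(x) =x$ gives $H(1)\one =0$.

\ref{l:H_pole}: Since $D_{jj} >0$ on $J_1\cup J_2$, we may prescribe the output of \eqref{eq:sysH} and solve for the input. The resulting system has transfer matrix $-H^{-1}$, and its state matrix $M_\infty$ is the iteration matrix for $\mathcal{P}(\iota_{\{0\}}, \iota_{\{0\}})$. By \ref{S1} and \ref{S2}, the powers of $M_\infty$ converge to a projector onto its fixed points. Hence $H^{-1}$ has no pole in $\{|\zeta|\geq 1\}$, except possibly a simple one at $1$. Each column of the residue is the vector $(v^j)_{j\in J_1}$ at some fixed point, so it lies in $\R\one$ by Assumption~\ref{a:dual}. This proves \eqref{eq:pole}.

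Letting $\zeta\to 1$ in $H(\zeta)^{-1}H(\zeta) =I$, we obtain $\ell^\top H(1) =0$ and $e =(\ell^\top H'(1)e)\one$ for all $e\in \ker H(1)$. Together with $H(1)\one =0$, this gives the remaining assertions.

\ref{l:H_pos}: By \ref{l:H_pole}, $\ran H(1) =\ker\ell^\top$. If $c =0$, then $\one =-H(1)e$ for some real $e$. This contradicts \ref{l:H_fix} when $p$ is a large multiple of $|\cdot -1|$.

If $c <0$, then $c$ is a simple negative eigenvalue of $\one\ell^\top$. By \eqref{eq:pole}, for real $\zeta >1$ close to $1$, there are $\tau >0$ and a real $e\neq 0$ with $H(\zeta)e =-\tau e$. The input $\zeta^n e$ then has the output $\tau\zeta^n e$. This is an unbounded sequence generated on $\mathcal{P}(\frac{1}{2\tau}(\cdot)^2, \iota_{\{0\}})$, contrary to \ref{S1}.
\end{proof}

We are ready for the second main result. Its proof is a degree argument in the spirit of global Hopf bifurcation \cite{AY78}.

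\begin{theorem}[Nonconvergence on one problem]
\label{t:common}
Suppose that Assumptions~\ref{a:standing} and~\ref{a:dual} hold with $\rho =3$. Then there exist $\zeta\in \mathbb{T}$, $(y, w)\in \CC^k\times \CC^k$ with $(y, w)\neq 0$, and an initial state for which Algorithm~\ref{algo}, applied to problem \eqref{eq:E}, generates
\begin{align}\label{eq:wave}
x_n^j =(\zeta^n y_j,\ \zeta^{2n}w_j) \quad\text{for all } j\in J_1 \text{ and all } n\in \mathbb{N}.
\end{align}
In particular, for some $j$, the sequence $(x_n^j)_{n\in \mathbb{N}}$ stays at a constant positive distance from the only stationary point.
\end{theorem}
\begin{proof}
Suppose that no such sequence exists. Let $\Pi$ be the entrywise projection of $\CC^k$ onto the closed unit disc. For $r >0$, define on $([0, 1]\times \mathbb{T})\times \mathbb{S}\times \CC^k$ the equivariant map
\begin{align*}
\Phi_r(\sigma, \zeta, y, \mu) :=\Big(y -2\sigma G(\zeta)(y +\mu\bar y),\ \ \mu -\Pi\big(\mu -H(\zeta^2)\mu -ry^2\big)\Big).
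\end{align*}
With $w :=-H(\zeta^2)\mu$, its second component vanishes if and only if $\mu_j\in \partial|\cdot|(w_j -ry_j^2)$ for all $j$. Equivalently, for some $\tau\in \R^k$,
\begin{align}\label{eq:dual}
-H(\zeta^2)\mu =ry^2 +\tau\mu, \qquad |\mu_j|\leq 1, \qquad \tau_j\geq 0, \qquad \tau_j(1 -|\mu_j|) =0.
\end{align}
We shall compute $\deg\Phi_r$ in two ways.

\medskip
\emph{Step 1: The degree is zero for all $r >0$.}
There is no zero with $\sigma =0$. Consider a zero with $\sigma =1$. The linear equations in \eqref{eq:reduced} act separately on the two complex coordinates. In the first coordinate, use \eqref{eq:sysG} with the input $-2\sqrt{r}\,\zeta^n(y +\mu\bar y)$. In the second, use \eqref{eq:sysH} with the input $\zeta^{2n}\mu$. For a suitable initial state and all $j\in J_1$, we get
\begin{align*}
x_n^j =\big(\sqrt{r}\,\zeta^n y_j,\ \zeta^{2n}w_j\big) \quad\text{and}\quad v_n^j =\big(\sqrt{r}\,\zeta^n(2y_j -2\mu_j\bar y_j),\ \zeta^{2n}\mu_j\big).
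\end{align*}
By \eqref{eq:subgrad}, $v_n^j\in \partial p_0(x_n^j)$, and the inclusions for $q_0$ hold by construction. This is a sequence of the form \eqref{eq:wave}, which we have excluded. The same construction with zero first coordinate shows that
\begin{align}\label{eq:r0}
\text{if \eqref{eq:dual} holds with } r =0 \text{ and } \zeta\in \mathbb{T}, \text{ then } H(\zeta^2)\mu =0.
\end{align}

Since all zeros satisfy $|\mu_j|\leq 1$, the degree of $\Phi_r$ is defined and independent of $r >0$. Suppose that there are zeros for arbitrarily large $r$, and pass to a limit $(\sigma, \zeta, y, \mu)$. If $y_j\neq 0$, then \eqref{eq:dual} gives $\mu_j =-y_j^2/|y_j|^2$. Hence $y +\mu\bar y =0$, and the first equation gives $y =0$, which is impossible on $\mathbb{S}$. Therefore $\deg\Phi_r =0$.

\medskip
\emph{Step 2: As $r\downarrow 0$, every limit of zeros has $\sigma =\frac12$, $\zeta =1$, $y\in \mathbb{T}\one$, and $\mu =0$.}
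Consider zeros $(\sigma, \zeta, y, \mu)$ converging to $(\sigma_*, \zeta_*, y_*, \mu_*)$ along a sequence $r\downarrow 0$. We omit the index and pass to subsequences freely. If $\mu_* =0$, then $(I -2\sigma_*G(\zeta_*))y_* =0$, and the claim follows from Lemma~\ref{l:G}\ref{l:G_inv}\&\ref{l:G_ker}.

Suppose that $\mu_*\neq 0$. By \eqref{eq:r0} and Lemma~\ref{l:H}\ref{l:H_pole}, $\zeta_* =\pm1$ and $\mu_* =b\one$ with $0 <|b|\leq 1$. Using \eqref{eq:action}, we may take $b$ real. Since $G(\zeta_*)$ is real,
\begin{align*}
\big(I -2\sigma_*(1 +b)G(\zeta_*)\big)\Re y_* =0 \quad\text{and}\quad \big(I -2\sigma_*(1 -b)G(\zeta_*)\big)\Im y_* =0.
\end{align*}
Here $\sigma_* >0$, so the numbers $4 -2\sigma_*(1\pm b)$ are distinct and lie in $[0, 4]$. By Lemma~\ref{l:G}\ref{l:G_inv}\&\ref{l:G_ker}, we have $\zeta_* =1$, one of $\Re y_*$ and $\Im y_*$ is zero, and the other is $\pm\one$. After a further rotation by a power of $i$, which may change the sign of $b$, we have $y_* =\one$ and $2\sigma_*(1 +b) =1$. In particular, $b\in [-\frac12, 1]\setminus \{0\}$. We distinguish two cases.

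\emph{Case 1:} $|\mu_j| <1$ for all $j$ along the sequence. Then $H(\zeta^2)\mu =-ry^2$. Since $\ell^\top H(1) =0$ and $\ell^\top y^2\to c\neq 0$, we have $\zeta^2\neq 1$ eventually. By \eqref{eq:pole},
\begin{align}\label{eq:muasym}
\mu =-\frac{r}{\zeta^2 -1}\big(c\one +o(1)\big).
\end{align}
Thus $r/(\zeta^2 -1)\to -b/c$. But the real part of $r/(\zeta^2 -1)$ is $-r/2$, so $b =0$, a contradiction.

\emph{Case 2:} $|\mu_{j_0}| =1$ for a fixed $j_0$ along the sequence. Then $b =1$. Write $\mu =e^{i\varphi}(\one +\xi)$ with $\varphi :=\Arg\sum_j \mu_j$. Then $\varphi\to 0$, $\xi\to 0$, and $\sum_j \Im\xi_j =0$. Put $\varepsilon :=|\zeta^2 -1| +r +\|\xi\| +\|\tau\| >0$. We may assume that
\begin{align*}
\frac{1}{\varepsilon}\big(\zeta^2 -1,\ r,\ \xi,\ \tau\big)\to \big(i\hat\omega,\ \hat r,\ \xi' +i\xi'',\ \hat\tau\big)\neq 0,
\end{align*}
where $\hat\omega$, $\xi'$, and $\xi''$ are real, $\hat r\geq 0$, and $\hat\tau\geq 0$. We have $2\Re\xi_j +|\xi_j|^2\leq 0$, with equality if $\tau_j >0$ or $j =j_0$. Hence $\xi'\leq 0$, $\hat\tau_j\xi'_j =0$ for all $j$, and $\xi'_{j_0} =0$. Dividing \eqref{eq:dual} by $\varepsilon e^{i\varphi}$ and using $H(1)\one =0$, we obtain
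\begin{align*}
-H(1)(\xi' +i\xi'') -i\hat\omega H'(1)\one =\hat r\one +\hat\tau.
\end{align*}
Applying $\ell^\top$ to the imaginary part gives $\hat\omega =0$. Then $\xi''\in \R\one$, and $\xi'' =0$ because its entries sum to zero. The real part reads $-H(1)\xi' =\hat r\one +\hat\tau$. Here $\xi'_j\in \partial p(\hat r +\hat\tau_j)$ for all $j$, where $p$ is a large multiple of $\max\{\hat r -\cdot, 0\}$. Lemma~\ref{l:H}\ref{l:H_fix} gives $\hat r =0$ and $\hat\tau =0$. So $\xi'\in \R\one$, and $\xi' =0$ because $\xi'_{j_0} =0$. The whole limit is zero, again a contradiction.

\medskip
\emph{Step 3: Elimination of $\mu$.}
By Step~2, all zeros for small $r$ satisfy $|\mu_j| <1$ and, after a rotation, $y =\one +o(1)$. As in Case~1, they satisfy $\zeta\neq 1$ and \eqref{eq:muasym}. Write $\zeta =e^{i\omega}$ with $|\omega|\leq \pi$. Since $\mu\to 0$, both $\omega$ and $r/\omega$ tend to $0$, uniformly over the zeros, as $r\downarrow 0$.

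We now choose a small $\delta >0$, then a small $\varepsilon >0$, and then a small $r\in (0, \varepsilon^3]$, each depending on the previous choices. All zeros of $\Phi_r$ then lie over the interiors of the two rectangles
\begin{align*}
\Omega_\pm :=\big\{(\sigma, \omega): |\sigma -\tfrac12|\leq \delta,\ \ r/\varepsilon\leq \pm\omega\leq \varepsilon\big\}.
\end{align*}
On $\Omega_\pm\times \mathbb{S}$, formula \eqref{eq:pole} gives
\begin{align}\label{eq:U}
U(\omega, y) :=-rH(e^{2i\omega})^{-1}y^2 =\frac{ir}{2\omega}\big((\ell^\top y^2)\one +O(\omega)\big) =O(\varepsilon).
\end{align}
For $t\in [0, 1]$, define
\begin{align*}
V_t :=(1 -t)U(\omega, y)\bar y +t\frac{icr}{2\omega}y \quad\text{and}\quad \Psi_t(\sigma, \omega, y) :=y -2\sigma G(e^{i\omega})(y +V_t).
\end{align*}
Each $\Psi_t$ is equivariant. Since $|U_j| <1$, the zeros of $\Phi_r$ are exactly the zeros of $\Psi_0$ over $\Omega_+\cup \Omega_-$, completed by $\mu =U$. Near them, the second component of $\Phi_r$ is $H(\zeta^2)(\mu -U)$. By Lemma~\ref{l:degree}\ref{l:degree_red}, $\deg\Phi_r$ is the sum of the degrees of $\Psi_0$ over $\Omega_+$ and $\Omega_-$.

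\medskip
\emph{Step 4: No $\Psi_t$ has a zero over $\partial\Omega_\pm$.}
On both rectangles,
\begin{align}\label{eq:approx}
\Psi_t =(I -2\sigma G(1))y +O(\varepsilon).
\end{align}
By Lemma~\ref{l:G}\ref{l:G_inv}, this excludes zeros on the sides $\sigma =\frac12\pm\delta$ when $\varepsilon$ is small.

Consider a zero on a side $\omega =\pm r/\varepsilon$. By \eqref{eq:approx} and Lemma~\ref{l:G}\ref{l:G_inv}\&\ref{l:G_ker}, after a rotation making $\psi^\top y$ positive, we have $\sigma =\frac12 +o(1)$ and $y =\one +o(1)$ as $\varepsilon\downarrow 0$, uniformly in $t$ and $r\leq \varepsilon^3$. Then \eqref{eq:U} gives $\psi^\top V_t =\pm\frac{i\varepsilon}{2}(c +o(1))$. Since $\psi^\top G(1) =\psi^\top$ and $|\omega|\leq \varepsilon^2$,
\begin{align*}
0 =\Im(\psi^\top\Psi_t) =\mp\sigma\varepsilon\big(c +o(1)\big) +O(\varepsilon^2).
\end{align*}
This is impossible for small $\varepsilon$.

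Finally, on the sides $\omega =\pm\varepsilon$, the matrix $I -2\sigma G(e^{\pm i\varepsilon})$ is invertible by Lemma~\ref{l:G}\ref{l:G_inv}, and $V_t =O(r/\varepsilon)$. With $\varepsilon$ fixed, there are no zeros on these sides for small $r$.

\medskip
\emph{Step 5: The degree is not zero.}
By Step~4, we may replace $\Psi_0$ by
\begin{align*}
\Psi_1 =\big(I +(s -4)G(e^{i\omega})\big)y, \quad\text{where } s :=4 -2\sigma -\frac{i\sigma cr}{\omega}.
\end{align*}
On $\Omega_\pm$, the pair $(s, e^{i\omega})$ is close to $(3, 1)$. By Lemmas~\ref{l:degree}\ref{l:degree_lin} and~\ref{l:G}\ref{l:G_S}, the degree of $\Psi_1$ over $\Omega_\pm$ is the winding number of $\chi :=s -S(e^{i\omega})$ along $\partial\Omega_\pm$. We have
\begin{align*}
\Re\chi =1 -2\sigma +O(\varepsilon) \quad\text{and}\quad \Im\chi =-\frac{\sigma cr}{\omega} -\Im S(e^{i\omega}).
\end{align*}
Thus $\Re\chi$ is positive for $\sigma =\frac12 -\delta$ and negative for $\sigma =\frac12 +\delta$. In $\Im\chi$, the first term dominates when $|\omega| =r/\varepsilon$, and the second dominates when $|\omega| =\varepsilon$ and $r$ is small. By Lemmas~\ref{l:G}\ref{l:G_S} and~\ref{l:H}\ref{l:H_pos},
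\begin{align*}
\Im\chi <0 \ \text{ for } \omega\in \{-\varepsilon,\ r/\varepsilon\}, \qquad \Im\chi >0 \ \text{ for } \omega\in \{-r/\varepsilon,\ \varepsilon\}.
\end{align*}
On each rectangle, $\Re\chi$ therefore passes from positive to negative as $\sigma$ increases, and $\Im\chi$ passes from negative to positive as $\omega$ increases. With the orientation $(\sigma, \omega)$, both winding numbers equal $-1$. Hence $\deg\Phi_r =-2$, which contradicts Step~1.
\end{proof}

\begin{remark}[Relation to known convergence results]
Theorem~\ref{t:common} needs no smallness condition on the parameters, and they may be chosen with full knowledge of \eqref{eq:E}. It asserts the existence of a bad initial state and, unlike Theorem~\ref{t:quadratic}, says nothing about almost all initial states.

It is consistent with \cite{AS26}, where the stepsizes vanish, and with \cite{ZL20}, where the nonsmooth part is polyhedral. It is also consistent with \cite{LYCM26}, because the subtransversality condition used there fails for \eqref{eq:E}. Indeed, $p_0$ has the subgradient $(2y, 0)$ at $(y, y^2)$, a point at distance $|y|^2$ from the plane $\{w =0\}$. At every nonzero point of that plane, the gradient of $p_0$ has a second coordinate of modulus $1$. For small $y$, restoring feasibility within the graph of $\partial p_0$ thus requires a move of size at least $|y|$.
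\end{remark}

\section{Conclusion}
\label{sec:conclusion}

We have determined the curvature bounds for which a linear splitting algorithm with fixed scalar coefficients can converge, in the sense of Definition~\ref{d:solve}, on all admissible problems. The lower bounds must have a nonnegative sum, or all terms but one must have a finite upper bound. In particular, the upper curvature bounds assumed for the DRFDR cannot be dropped by passing to another algorithm of this kind. We have also found one strongly convex semialgebraic problem on which every such algorithm fails from some starting point, provided that it solves the scalar problems and has consistent multipliers. We do not know whether the condition on the multipliers can be removed, or whether the dichotomy persists if only one output sequence, instead of all evaluation points, is required to cluster at stationary points.

\end{document}
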